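# From Markov Chain Stability to Linear Rates for an Augmented Lagrangian Evolution Strategy: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the linear convergence theorem of Atamna, Auger, and Hansen for an evolution strategy with augmented Lagrangian constraint handling. The theorem concerns active linear constraints, a scale-invariant step-size rule, and an augmented Lagrangian that is positive homogeneous of degree 2 once centered. It assumes that a normalized Markov chain is positive Harris-recurrent and satisfies three moment conditions. It concludes that the step-size, the distance to the optimum, and the distance to the Lagrange multipliers have the same almost sure exponential rate, whose sign is left open. Our proof consists of a scaling observation, a zero–one law derived from the definition of Harris-recurrence, and one application of Birkhoff's ergodic theorem. It cites no theorem on Markov chains and needs only two of the moment conditions. A separate argument shows that none of the three is needed for cumulative step-size adaptation without cumulation.

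**Keywords:** evolution strategies, augmented Lagrangian, linear convergence, Harris-recurrence, zero–one law

## 1. INTRODUCTION

Evolution strategies (ESs) are randomized methods for continuous black-box optimization. On many unconstrained problems their error decreases geometrically, and a good constraint handling technique should keep this behavior. Atamna, Auger, and Hansen [4] studied this question for a $(\mu/\mu_w,\lambda)$-ES that handles several active linear constraints through an adaptive augmented Lagrangian. Under a homogeneity assumption, their main result [4, Theorem 3] derives a linear rate from the stability of a normalized Markov chain.

Their proof first establishes translation-invariance and scale-invariance, then computes the recursion of each component of the chain. Finally, it expands three logarithmic progress terms into sums and applies the law of large numbers (LLN) for Harris chains to each sum.

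In this work, we prove the same theorem more directly. An exponential rate does not change when the first iteration of a run is deleted. For a Harris chain, an event with this property has probability one from every state or probability zero from every state. We may therefore choose the initial distribution, and we choose the stationary one. The step-size is then governed by Birkhoff's theorem, and the normalized variables, being identically distributed with a finite logarithmic moment, do not contribute to the rate. As in [4], stability is an assumption.

Sections 2 and 3 review earlier work and list the tools we use. Sections 4 and 5 define the problem and the algorithm. The results are stated in Section 6 and discussed in Section 7. Appendices A.1–A.3 contain the complete proof of the theorem.

### Notations

The Euclidean norm is $\|\cdot\|$. The positive and negative parts of $\ln$ are $\ln^+$ and $\ln^-$, and $\ln 0=-\infty$. Superscripts index components and samples. All given functions are Borel measurable, and "a.s." stands for almost surely.

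## 2. AUGMENTED LAGRANGIAN METHODS

An augmented Lagrangian adds two terms per constraint to the objective function: a linear one, weighted by a Lagrange factor, and a quadratic one, weighted by a penalty factor. Arnold and Porter [1] proposed to adapt both factors within a $(1+1)$-ES. In [3], that algorithm is analyzed for one linear constraint by means of a normalized Markov chain, and [4] treats recombination and multiple constraints. The later article [5] connects linear convergence with invariance under increasing affine transformations of the objective function and scalings of the constraints. We have not consulted the proofs in [5].

## 3. MARKOV CHAIN ANALYSIS AND LINEAR CONVERGENCE

The general method of dividing the state by the step-size and applying an LLN to the resulting chain is developed by Auger and Hansen [6]. One step requires care. The log step-size change depends on the state *and* on the new samples, so the LLN for functions of the state, which is the version quoted in [4], does not apply to it as stated.

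Two treatments of this step are available in the unconstrained case. Touré, Auger, and Hansen [11] use a generalized LLN and assume that the log step-size change is integrable under the Gaussian distribution. Gissler [8, Lemma 4.6] combines the LLN for the chain with a martingale argument, under geometric drift and exponential moment assumptions. He also splits the log distance into the log step-size and the log normalized distance [8, Eq. (6)], as we do below.

We use only the following textbook facts [7]. An event $\{(\xi_t)_{t\ge0}\in S\}$ is called *invariant* if the measurable set $S$ satisfies $(s_0,s_1,\dots)\in S\iff(s_1,s_2,\dots)\in S$.

**(T1) Birkhoff's theorem.** Let $(\xi_t)$ be a stationary sequence whose invariant events have probability 0 or 1. If $q$ is real-valued and $q(\xi_0)$ has an integrable positive part, then $\frac1t\sum_{k<t}q(\xi_k)\to E\,q(\xi_0)\in[-\infty,\infty)$ a.s. (The case $-\infty$ follows from the integrable case applied to $\max(q,-M)$, with $M\to\infty$.)

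**(T2) Lévy's theorem.** If $A\in\sigma(U_1,U_2,\dots)$, then $P(A\mid U_1,\dots,U_t)\to\mathbf 1_A$ a.s.

**(T3) Borel–Cantelli.** If the $Z_t$ are identically distributed and integrable, then $Z_t/t\to0$ a.s. Indeed, $\sum_{t\ge1}P(|Z_t|>\varepsilon t)\le E|Z_1|/\varepsilon$ for all $\varepsilon>0$.

## 4. OPTIMIZATION PROBLEM

The setting is that of [4]. A function $f:\mathbb R^n\to\mathbb R$ is minimized subject to $g_i(x)=b_i^{\mathsf T}x+c_i\le0$, $i=1,\dots,m$, where the $b_i$ are linearly independent. Every constraint is active at the unique optimum $x_{\rm opt}$, so that

$$g_i(x_{\rm opt}+x)=b_i^{\mathsf T}x. \tag{1}$$

Let $\gamma_{\rm opt}$ be the vector of Lagrange multipliers at $x_{\rm opt}$. For $\gamma\in\mathbb R^m$ and $\omega\in(0,\infty)^m$, the augmented Lagrangian and its centered version are

$$h(x,\gamma,\omega)=f(x)+\sum_{i=1}^m\Big(\gamma^ig_i(x)+\frac{\omega^i}{2}g_i(x)^2\Big),$$

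$$H_\omega(x,v)=h(x_{\rm opt}+x,\gamma_{\rm opt}+v,\omega)-h(x_{\rm opt},\gamma_{\rm opt},\omega).$$

The homogeneity assumption of [4] reads

$$H_\omega(\alpha x,\alpha v)=\alpha^2H_\omega(x,v)\qquad\text{for all }\alpha>0,\ x\in\mathbb R^n,\ v\in\mathbb R^m. \tag{2}$$

By (1), the penalty terms have this property, so (2) holds for all $\omega$ once it holds for one.

*Example 1* ([4, Corollary 1]). Let $f(x)=\frac12x^{\mathsf T}Qx$ with $Q$ symmetric positive-definite. The Karush–Kuhn–Tucker condition $Qx_{\rm opt}+\sum_i\gamma^i_{\rm opt}b_i=0$ cancels the linear terms of $H_\omega$. What remains is a quadratic form in $(x,v)$, so (2) holds.

## 5. ALGORITHM

We recall Algorithm 1 of [4]. Its parameters are integers $1\le\mu\le\lambda$, nonnegative weights $w_1,\dots,w_\mu$ with sum 1, positive constants $\chi,k_1,k_2,d_\gamma,d_\omega$, and a function $G:(\mathbb R^n)^\lambda\to(0,\infty)$. Its state is

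$$(X_t,\sigma_t,\gamma_t,\omega_t)\in\mathbb R^n\times(0,\infty)\times\mathbb R^m\times(0,\infty)^m.$$

One iteration has three steps.

1. Draw $U_{t+1}=(U^1_{t+1},\dots,U^\lambda_{t+1})$, made of independent standard normal vectors, independently of the past. Let the permutation $\varsigma$ sort the values $h(X_t+\sigma_tU^j_{t+1},\gamma_t,\omega_t)$ in increasing order, with ties broken by index. Set
$$W_{t+1}=\sum_{j=1}^\mu w_jU_{t+1}^{\varsigma(j)},\qquad \eta_{t+1}=G\big(U_{t+1}^{\varsigma(1)},\dots,U_{t+1}^{\varsigma(\lambda)}\big).$$

2. Update the solution, the step-size, and the Lagrange factors:
$$X_{t+1}=X_t+\sigma_tW_{t+1},\qquad\sigma_{t+1}=\sigma_t\eta_{t+1},\qquad\gamma^i_{t+1}=\gamma^i_t+\frac{\omega^i_t}{d_\gamma}g_i(X_{t+1}). \tag{3}$$

3. For each $i$, set $\omega^i_{t+1}=\omega^i_t\chi^{1/(4d_\omega)}$ if at least one of the inequalities
$$\omega^i_tg_i(X_{t+1})^2<\frac{k_1}{n}\big|h(X_{t+1},\gamma_t,\omega_t)-h(X_t,\gamma_t,\omega_t)\big|, \tag{4}$$
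$$k_2\,|g_i(X_{t+1})-g_i(X_t)|<|g_i(X_t)| \tag{5}$$
holds, and $\omega^i_{t+1}=\omega^i_t\chi^{-1/d_\omega}$ otherwise.

In [4], the step-size rule is a function $\mathcal G_\sigma$ subject to $\mathcal G_\sigma(\sigma,\cdot)=\alpha\,\mathcal G_\sigma(\sigma/\alpha,\cdot)$ for all $\alpha>0$. Choosing $\alpha=\sigma$ gives the form above, with $G=\mathcal G_\sigma(1,\cdot)$.

## 6. ANALYSIS

### 6.1 Homogeneous Markov Chain

Following [4], define

$$Y_t=\frac{X_t-x_{\rm opt}}{\sigma_t},\qquad\Gamma_t=\frac{\gamma_t-\gamma_{\rm opt}}{\sigma_t},\qquad\Phi_t=(Y_t,\Gamma_t,\omega_t).$$

We also write $\xi_t=(\Phi_t,U_{t+1})$.

**LEMMA 1.** *Under (2), the triple $(\Phi_{t+1},W_{t+1},\eta_{t+1})$ is a fixed measurable function of $\xi_t$. In particular, $(\Phi_t)$ is a homogeneous Markov chain.*

The proof is in Appendix A.1. It uses the observation of [3, 4] that homogeneity preserves the comparisons made by the algorithm. No formula for the transition is needed.

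We write $P_\phi,E_\phi$ when $\Phi_0=\phi$, and $P_\pi,E_\pi$ when $\Phi_0$ has law $\pi$ and is independent of the samples.

### 6.2 Sufficient Conditions for Linear Convergence

Let $\mathcal Z$ be an absorbing Borel set of states, meaning that $P_\phi(\Phi_1\in\mathcal Z)=1$ for all $\phi\in\mathcal Z$.

*Definition 1.* The chain is *Harris-recurrent on $\mathcal Z$* if there is a nonzero measure $\psi$ on $\mathcal Z$ such that every Borel set $B\subset\mathcal Z$ with $\psi(B)>0$ is

- (a) reached with positive probability from every state of $\mathcal Z$, and
- (b) a.s. visited infinitely often from every state of $B$.

It is *positive* Harris-recurrent if it also has an invariant probability measure $\pi$ on $\mathcal Z$.

This is the definition used in [4, 9], where $\psi$ is taken to be a maximal irreducibility measure. Harris-recurrence enters our proof only through the next lemma.

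**LEMMA 2.** *Assume (2) and let the chain be Harris-recurrent on $\mathcal Z$. If $A$ is an invariant event of $(\xi_t)$, then $\phi\mapsto P_\phi(A)$ is identically 0 or identically 1 on $\mathcal Z$.*

This zero–one law and its proof by martingale convergence are classical; see [9, Section 17.1], and [2] for a related use of the ergodic theorem. Appendix A.2 derives it from Definition 1. We can now state the main theorem.

**THEOREM 1** (Atamna, Auger, and Hansen [4, Theorem 3]). *Assume (2). Let $(\Phi_t)$ be positive Harris-recurrent on $\mathcal Z$ with invariant probability measure $\pi$, and suppose that*

$$E_\pi\big|\ln\|Y_0\|\big|<\infty,\qquad E_\pi\big|\ln\|\Gamma_0\|\big|<\infty. \tag{6}$$

*Then $\mathcal R(\phi)=E_\phi\ln\eta_1$ is defined for $\pi$-almost all $\phi$, and $-\mathrm{CR}:=\int\mathcal R\,d\pi$ exists in $[-\infty,\infty)$. For every $(X_0,\sigma_0,\gamma_0,\omega_0)$ with $\Phi_0\in\mathcal Z$,*

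$$\lim_{t\to\infty}\frac{\ln\|X_t-x_{\rm opt}\|}{t}=\lim_{t\to\infty}\frac{\ln\|\gamma_t-\gamma_{\rm opt}\|}{t}=\lim_{t\to\infty}\frac{\ln\sigma_t}{t}=-\mathrm{CR}\quad\text{a.s.} \tag{7}$$

The proof is in Appendix A.3. Taking $\mathcal Z$ to be the state space of the chain gives the statement of [4]. There, the three quantities are divided by their initial values, which does not affect the limits whenever the quotients are defined. The third moment condition of [4], namely $\int\mathcal R\,d\pi<\infty$, is here part of the conclusion.

*Remark 1.* We make $\mathcal Z$ explicit because $\omega^i_t$ stays in the countable set $\omega_0^i\chi^{\mathbb Z/(4d_\omega)}$. The space $\mathbb R^n\times\mathbb R^m\times(0,\infty)^m$ thus contains disjoint absorbing sets, and the stability assumption has to be understood on a suitable absorbing subset. Theorem 1 covers every choice.

### 6.3 The Moment Conditions

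The following complement is not used in the proof of Theorem 1.

**PROPOSITION 1.** *Assume (2), and let $(\Phi_t)$ be positive Harris-recurrent on $\mathcal Z$ with invariant probability measure $\pi$.*

*(i) If $E_\pi|\ln\|Y_0\||<\infty$, then $E_\pi|\ln\eta_1|<\infty$.*

*(ii) If $E_\pi|\ln\eta_1|<\infty$, then the conclusion of Theorem 1 holds without assumption (6).*

The proof is in Appendix A.4. It follows that the rate in Theorem 1 is finite and that the condition on $\Gamma_0$ can always be dropped. The experiments of [4] use cumulative step-size adaptation without cumulation. For this rule $\ln\eta_1$ is an affine function of $\|W_1\|\le\sum_j\|U_1^j\|$, hence integrable, so (2) and positive Harris-recurrence alone imply (7).

## 7. DISCUSSION

The theorem and the normalized chain are due to [4], and the probabilistic tools are classical. The proof given here is simpler in three respects.

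- One rescaling of the centered state replaces the two invariance propositions and the computation of the normalized recursion.
- The two distances are never expanded into sums. Only the log step-size change is averaged.
- The LLN for Harris chains is not invoked. Lemma 2, an ingredient of its usual proof, is applied to the conclusion itself. The dependence of $\eta_{t+1}$ on the samples then needs no separate treatment, such as the generalized LLN of [11] or the martingale decomposition of [8], and no additional hypothesis.

We do not prove that the chain is stable, nor do we determine the sign of $\mathrm{CR}$; neither is part of the theorem of [4]. Equation (7) expresses linear convergence when $\mathrm{CR}>0$ and geometric divergence when $\mathrm{CR}<0$.

## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 1

Keep $\omega_t$ and $U_{t+1}$ fixed, and multiply $(X_t-x_{\rm opt},\,\sigma_t,\,\gamma_t-\gamma_{\rm opt})$ by $\alpha>0$. By (2), the differences between the $h$-values of the candidate solutions are multiplied by $\alpha^2$, so $\varsigma$, $W_{t+1}$, and $\eta_{t+1}$ are unchanged. By (1) and (3), the triple $(X_{t+1}-x_{\rm opt},\,\sigma_{t+1},\,\gamma_{t+1}-\gamma_{\rm opt})$ is then multiplied by $\alpha$. Both sides of (4) are multiplied by $\alpha^2$ and both sides of (5) by $\alpha$, so $\omega_{t+1}$ is unchanged.

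Thus $(\Phi_{t+1},W_{t+1},\eta_{t+1})$ does not depend on $\alpha$. The choice $\alpha=1/\sigma_t$ expresses it as a function of $(\Phi_t,U_{t+1})$. ∎

### A.2 Proof of Lemma 2

Let $p(\phi)=P_\phi(A)$ and $D=\{\phi\in\mathcal Z:p(\phi)\ge1/2\}$. Replacing $A$ by its complement if necessary, we may assume $\psi(D)>0$. Fix $\phi\in\mathcal Z$. The invariance of $A$, Lemma 1, and (T2) give

$$p(\Phi_t)=P_\phi(A\mid U_1,\dots,U_t)\longrightarrow\mathbf 1_A\qquad P_\phi\text{-a.s.}$$

By (a), there is a $t$ with $P_\phi(\Phi_t\in D)>0$, so $p(\phi)=E_\phi\,p(\Phi_t)>0$. Hence $p$ is bounded away from 0 on $D\cup\{\phi\}$. By (b), this set is $P_\phi$-a.s. visited infinitely often. The limit $\mathbf 1_A$ is therefore a.s. nonzero, that is, $p(\phi)=1$. ∎

### A.3 Proof of Theorem 1

We first work under $P_\pi$. The sequence $(\xi_t)$ is stationary, because $\Phi_1$ has law $\pi$ and is independent of $U_2,U_3,\dots$. By Lemma 2, its invariant events have probability 0 or 1.

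By (3), we have $\eta_1\|Y_1\|=\|Y_0+W_1\|\le\max(1,\|Y_0\|)\,e^{\|W_1\|}$, so

$$\ln\eta_1\le\big|\ln\|Y_0\|\big|+\big|\ln\|Y_1\|\big|+\sum_{j=1}^\lambda\|U_1^j\|. \tag{8}$$

The right-hand side is integrable by (6). By the Fubini–Tonelli theorem, $\mathcal R$ is defined $\pi$-almost everywhere and $E_\pi\ln\eta_1=\int\mathcal R\,d\pi=-\mathrm{CR}<\infty$. Now (T1) gives the first of the following limits, and (T3) with (6) gives the other two, all $P_\pi$-a.s.:

$$\frac1t\sum_{k=1}^t\ln\eta_k\to-\mathrm{CR},\qquad\frac{\ln\|Y_t\|}{t}\to0,\qquad\frac{\ln\|\Gamma_t\|}{t}\to0. \tag{9}$$

The event (9) is invariant, so by Lemma 2 it holds $P_\phi$-a.s. for every $\phi\in\mathcal Z$. It implies (7), because

$$\sigma_t=\sigma_0\,\eta_1\cdots\eta_t,\qquad\|X_t-x_{\rm opt}\|=\sigma_t\|Y_t\|,\qquad\|\gamma_t-\gamma_{\rm opt}\|=\sigma_t\|\Gamma_t\|.\qquad∎$$

### A.4 Proof of Proposition 1

We work under $P_\pi$. The variable $b_1^{\mathsf T}W_1$ equals one of the $\lambda!$ variables $\sum_jw_jb_1^{\mathsf T}U_1^{\tau(j)}$, where $\tau$ ranges over the permutations. Each of these is a nondegenerate Gaussian variable, independent of $\Phi_0$, with density bounded by a constant $K$. Summing over $\tau$ and using $\int_{\mathbb R}\ln^-|s|\,ds=2$, we get, for every real-valued measurable function $a$,

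$$E_\pi\ln^-\big|a(\Phi_0)+b_1^{\mathsf T}W_1\big|\le2K\lambda!\,. \tag{10}$$

Since $\|y\|\ge|b_1^{\mathsf T}y|/\|b_1\|$, it follows that $\ln^-\|Y_0+W_1\|$ is integrable.

(i) The positive part of $\ln\eta_1$ is integrable by (8). So is its negative part, because $\ln\eta_1=\ln\|Y_0+W_1\|-\ln\|Y_1\|$.

(ii) It suffices to prove the last two limits in (9) under $P_\pi$, since the rest of Appendix A.3 then applies. Put $\Lambda_t^i=\Gamma_t^i/\omega_t^i$. By (1) and (3),

$$\eta_1Y_1=Y_0+W_1,\qquad\eta_1\frac{\omega_1^i}{\omega_0^i}\Lambda_1^i=\Lambda_0^i+\frac{b_i^{\mathsf T}(Y_0+W_1)}{d_\gamma}, \tag{11}$$

where $\omega_1^i/\omega_0^i$ equals one of two positive constants.

We use a standard fact on stationary sequences (compare [10]): if $Z_t=z(\Phi_t)$ is real-valued and $Z_1-Z_0$ has an integrable positive part, then $Z_t=o(t)$ a.s. Indeed, $Z_t/t$ converges a.s. by (T1) applied to the increments, and it tends to 0 in probability by stationarity.

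This fact gives $\ln\omega_t^i=o(t)$. It also gives $\ln V_t=o(t)$ for $V_t=1+\|Y_t\|+\|\Lambda_t\|$, since (11) implies, for a constant $C$,

$$V_1\le C\,V_0\,(1+\|W_1\|)(1+1/\eta_1).$$

In the other direction, (10) and (11) show that $\ln^-\|Y_1\|$ and $\ln^-|\Lambda_1^1|$ are integrable. By (T3), $\ln^-\|Y_t\|$ and $\ln^-\|\Lambda_t\|$ are $o(t)$ a.s. Together with $\ln V_t=o(t)$, this yields $\ln\|Y_t\|=o(t)$ and $\ln\|\Lambda_t\|=o(t)$. Finally,

$$\big(\min_i\omega_t^i\big)\|\Lambda_t\|\le\|\Gamma_t\|\le\big(\max_i\omega_t^i\big)\|\Lambda_t\|,$$

so $\ln\|\Gamma_t\|=o(t)$ a.s. ∎
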